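# Sharp Limits of Proportional Feedback for Stochastic Weakly Passive Systems with Lipschitz Drift and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Gao showed that negative proportional feedback gives a strictly state stochastic weakly passive system with nondegenerate noise a unique invariant measure. They proposed to concentrate this measure by strengthening the gain. We determine how far this can go for systems with $n$ states, $m\le n/2$ collocated linear ports, an $L$-Lipschitz drift of divergence at least $-D$, where $0<D\le nL$, and isotropic additive noise of amplitude $\sigma$. Over all such systems, and all feedbacks whose damping matrix has at most $d$ distinct nonzero eigenvalues, $1\le d\le m$, the least stationary variance is
$$\frac{\sigma^2n^2}{D+mL\min\{d,\sqrt{\log(n/m)}\}}$$
up to absolute constants. The lower bound does not involve the size of the gain. Graded gains can beat every scalar gain by an unbounded factor, whereas for linear drifts the minimum in the denominator can be replaced by $1$.

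## 1. Introduction

Noise that persists at the desired state prevents convergence to that state, so a controller can only shape an invariant measure. Fang and Gao [6] introduced stochastic weak passivity for this purpose. They require the passivity inequality only outside a ball, and give conditions under which every feedback $u=-Ky$ with $K\succ0$ yields ergodicity and convergence in distribution. The notion has since been used for energy shaping of port-Hamiltonian systems [3]; see also [1].

The practical value of this stability depends on how concentrated the invariant measure is. Theorem 6 of [6] bounds its mass near the desired state from below, and Remark 6 there recommends a stronger gain to increase that mass. This leaves open how much concentration the best gain can produce.

Several kinds of performance limitation are known. For linear networks there are variance bounds in terms of control effort [2], closed-loop eigenvalues [17] and the number of actuators [18]. Cheap control gives nonlinear limitations caused by unstable zero dynamics [16]. Entropy methods give bounds in terms of a data rate [11, 12], or of the rate at which the feedback removes entropy [4]. The last approach is the closest to ours. For proportional feedback, however, that rate is the trace of the damping matrix, and the resulting bound tends to zero as the gain grows. The Bode–Fano limit [7] and the bandwidth rule of stochastic cooling [20] suggest that one port should remove disorder only at a bounded rate. We know of no such theorem for the nonlinear systems considered here.

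We prove one, and show that it is sharp. For a Lipschitz drift with divergence bounded below and nondegenerate additive noise, we bound the variance from below independently of the size of the gain. A scalar gain obeys the expected rule, with a contribution of order $L$ per port. A matrix gain need not: each port can contribute as much as $L\min\{d,\sqrt{\log(n/m)}\}$, up to constants, and no more.

Both halves borrow from the theory of inertial manifolds. The cone estimate comes from the spectral gap method [8] and from Dirichlet quotients [13]. Constructing approximate Lipschitz graphs from maximal sets follows [15]. Our step is to place the graph in the joint space of states and noise paths, and to close the estimate with an entropy inequality in which the large gains do not appear. The extremal example joins a finite version of the weighted shift of Eden, Kalantarov and Zelik [5] to a thermostat of Nosé–Hoover type [9].

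Section 2 collects preliminaries. Section 3 gives two examples and formulates the problem. Section 4 proves the lower bound and its sharpness. Section 5 treats linear systems and a nonlinear lattice, and Section 6 concludes.

## 2. Preliminaries of stochastic weak passivity

Consider the Itô system
$$\mathrm dx=(f(x)+Bu)\,\mathrm dt+\Sigma\,\mathrm dW,\qquad y=B^\top x. \tag{2.1}$$
Here $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, the matrix $\Sigma$ is invertible, and $W$ is a standard Wiener process. We write $\mathcal L$ for the generator and $C$ for positive absolute constants. For a probability measure $\pi$ with mean $\bar x$, put $\operatorname{Var}\pi=\int|x-\bar x|^2\,\mathrm d\pi$.

**Definition 2.1 (Strict State Stochastic Weak Passivity [6]).** System (2.1) is strictly state stochastic weakly passive, with storage function $V=|x|^2/2$, if for some $\delta>0$
$$\mathcal LV\le u^\top y-\delta|x|^2\quad\text{outside a ball.}$$

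For such a system, every feedback $u=-Ky$ with $K\succ0$ gives a unique invariant probability measure $\pi$ [6, Theorem 8]. Applying $\mathcal L$ to powers of $|x|^2$ shows that all moments of $\pi$ are finite. Hence, for Lipschitz $f$,
$$\int\mathcal LU\,\mathrm d\pi=0 \tag{2.2}$$
whenever $U\in C^2$ and its first two derivatives grow at most polynomially.

We use four standard facts. Below, $H$ is relative entropy and $\mathbb W$ is Wiener measure.

* **(F1)** (Föllmer; apply [14, Proposition 1] conditionally.) Let $W$ be an $(\mathcal F_t)$-Wiener process on $[0,s]$, let $e$ be progressively measurable, and let $a$ be $\mathcal F_0$-measurable with law $\mu$. Then
$$H\big(\operatorname{Law}(a,W+\textstyle\int e)\mid\mu\otimes\mathbb W\big)\le\tfrac12\mathrm E\int_0^s|e|^2\,\mathrm dt.$$
* **(F2)** (Talagrand [19].) Let $X$ be a real random variable with a density, and let the nondecreasing map $T$ send its law to the standard Gaussian $\gamma$. Then $\mathrm E|X-T(X)|^2\le2H(\operatorname{Law}X\mid\gamma)$.
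* **(F3)** (Gaussian Poincaré inequality.) A real $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$.
* **(F4)** (Kirszbraun.) A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

## 3. Loss of concentration and problem setting

### 3.1. Loss of concentration at high gain

A stronger gain can be harmful even for linear systems.

**Proposition 1.** *Let $n\ge2$, $m=1$, $y=x_n$, $\Sigma=I$ and*
$$f_j(x)=r_jx_{j+1}-r_{j-1}x_{j-1}-\delta x_j,$$
*where $r_j=\frac12\sqrt{j/n}$ for $1\le j<n$ and $r_0=r_n=0$. Under $u=-\kappa y$ with $\kappa>0$, the stationary variance increases, as $\delta\downarrow0$, to*
$$\frac{n^2}{2\kappa}+2\kappa n(n-1).$$

*Proof.* At $\delta=0$ the closed-loop matrix $F$ is Hurwitz by LaSalle's principle, since $x_n\equiv0$ forces $x\equiv0$. The variance equals $\int_0^\infty e^{-2\delta t}\|e^{tF}\|_{\rm HS}^2\,\mathrm dt$, so it suffices to compute it at $\delta=0$. Applying (2.2) to $|x|^2$, $x_n^2$ and $\sum_jr_jx_jx_{j+1}$ gives in turn
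$$\mathrm Ex_n^2=\frac n{2\kappa},\qquad r_{n-1}\mathrm Ex_{n-1}x_n=-\frac{n-1}2,\qquad \frac{n\mathrm Ex_n^2-\mathrm E|x|^2}{4n}+\frac{\kappa(n-1)}2=0.\qquad\square$$

The best gain therefore leaves a variance of order $n^2$. Energy balance alone cannot explain this, as the next example shows.

**Proposition 2.** *Let $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$, $\Sigma=I$, $0<\delta\le1$ and*
$$f(x)=\frac{(|z|^2,\,-yz)}{\sqrt{1+|x|^2}}-\delta x .$$
*Then $\|\nabla f\|\le C$ and $x\cdot f=-\delta|x|^2$, and the feedback $u=-y$ gives $\mathrm E|x|\le1+3\sqrt{n/2}$.*

*Proof.* The first two claims follow by direct computation. Applying (2.2) to $|x|^2$ and to $y$ gives $\mathrm Ey^2\le n/2$ and $\mathrm E[|z|^2/\sqrt{1+|x|^2}]=(1+\delta)\mathrm Ey$. Now use $|x|\le1+|y|+|z|^2/\sqrt{1+|x|^2}$. $\square$

### 3.2. Problem setting

The two examples have the same energy balance, but the second contracts volume strongly where $y>0$. We therefore assume
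$$f\in C^1,\qquad\|\nabla f\|\le L,\qquad\operatorname{div}f\ge-D,\qquad\sigma^2I\preceq\Sigma\Sigma^\top\preceq\chi^2\sigma^2I,\qquad n\ge2m, \tag{A}$$
where $L,\sigma>0$, $D\ge0$ and $\chi\ge1$. For a Hamiltonian drift with linear friction, one can take $D$ to be the trace of the friction matrix.

For a symmetric gain $K\succeq0$, the closed loop is
$$\mathrm dx=(f(x)-Mx)\,\mathrm dt+\Sigma\,\mathrm dW,\qquad M=BKB^\top. \tag{3.1}$$
Suppose that the damping matrix $M$ has at most $d\le m$ distinct nonzero eigenvalues, and set
$$\theta=\min\{d,\sqrt{\log(n/m)}\}.$$
The problem is to find the least possible variance of an invariant measure of (3.1).

The substitution $\tilde x(t)=\sqrt L\,x(t/L)/\sigma$ reduces the problem to $L=\sigma=1$. It divides $D$ and $M$ by $L$, and multiplies second moments by $L/\sigma^2$. All proofs below use this normalization.

## 4. Limits of proportional feedback

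### 4.1. Basic concepts

Assume (A), and fix an invariant probability measure $\pi$ of (3.1) with $S=\operatorname{Var}\pi<\infty$. We separate the strongly damped directions from the rest at a level that does not grow with $K$.

**Definition 4.1 (Admissible Level).** A number $\Lambda\ge24\chi$ is admissible if there are $\tau>0$ and an affine function $\lambda:[0,\tau]\to[\Lambda,2\Lambda]$ such that
$$\dot\lambda+\operatorname{dist}(\lambda(t),\operatorname{spec}M)^2\ge2\ \text{ on }[0,\tau],\qquad e^{-2\Lambda\tau}(S+n\chi^2)\le m. \tag{4.1}$$

**Lemma 1.** *Put $\theta_S=\min\{d,\sqrt{\log((n+S)/m)}\}$. For each $\Lambda_0\ge24\chi$, the interval $[\Lambda_0,\Lambda_0+4\theta_S]$ contains an admissible level.*

*Proof.* One of the $d+1$ numbers $\Lambda_0+4j$, $0\le j\le d$, is at distance at least $2$ from $\operatorname{spec}M$. It is admissible, with $\lambda$ constant and $\tau$ large. The number $\Lambda=\Lambda_0+\sqrt{\log((n+S)/m)}$ is also admissible. Indeed, take $\lambda=\Lambda+2t$ and $\tau=\Lambda/2$, and note that $e^{-\Lambda^2}(S+n\chi^2)\le\chi^2e^{-\chi^2}m\le m$. Choose the smaller of these two levels. $\square$

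Fix an admissible $\Lambda$. Let $P$ be the spectral projection of $M$ for $[0,4\Lambda]$, and let $Q=I-P$, so that $\operatorname{rank}Q\le m$. Let $(x_t)_{0\le t\le\tau}$ be the stationary solution. Write
$$a_t=Px_t,\qquad a=a_\tau,\qquad b=Qx_\tau.$$

**Definition 4.2 (Graph Defect).** The graph defect is
$$\eta=\inf_\phi\mathrm E|b-\phi(a)|^2,$$
where $\phi$ ranges over the $2$-Lipschitz maps $\operatorname{ran}P\to\operatorname{ran}Q$.

Clearly $\eta\le S$. By mollification, smooth maps give the same infimum. Finally, put
$$\Gamma=D+7\Lambda m,\qquad\mathcal E=\big(\sqrt{2\Gamma+\eta}+\sqrt\eta\big)^2 .$$

### 4.2. Properties of the invariant measure

We show that a small graph defect makes $a$ nearly independent of the recent noise, and that this in turn makes the graph defect small.

For $\varepsilon=\tau/N$, list the noise increments backwards in time:
$$G_j=\varepsilon^{-1/2}\big(W_{\tau-(j-1)\varepsilon}-W_{\tau-j\varepsilon}\big),\qquad1\le j\le N.$$

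**Lemma 2 (Decoupling).** *For every $\mathcal E'>\mathcal E$ and every $N$, there is a standard Gaussian vector $Z=(Z_1,\dots,Z_N)$, independent of $a$, such that*
$$\sum_{j\le k}\mathrm E|G_j-Z_j|^2\le k\varepsilon\mathcal E'\qquad(1\le k\le N). \tag{4.2}$$

*Proof.* Choose a smooth $2$-Lipschitz $\phi$ for which $\eta'=\mathrm E|b-\phi(a)|^2$ satisfies $(\sqrt{2\Gamma+\eta'}+\sqrt{\eta'})^2\le\mathcal E'$. On $\operatorname{ran}P$ define $\bar f(z)=Pf(z+\phi(z))-Mz$. Then
$$\mathrm da_t=\bar f(a_t)\,\mathrm dt+P\Sigma\,\mathrm dW',\qquad W'=W+\textstyle\int e,\qquad e_t=\Sigma^{-1}\big(f(x_t)-f(a_t+\phi(a_t))\big),$$
and $\mathrm E|e_t|^2\le\eta'$ by stationarity. Since $Q$ and $M$ have rank at most $m$,
$$\operatorname{div}\bar f=\operatorname{div}f-\operatorname{tr}(Q\nabla fQ)+\operatorname{tr}(P\nabla f\,\nabla\phi)-\operatorname{tr}(MP)\ge-D-3m-4\Lambda m\ge-\Gamma. \tag{4.3}$$

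The law $\mu$ of $a$ has finite differential entropy $\mathsf h(a)$. To see this, apply (F1) to the drift $\Sigma^{-1}(f(x_t)-Mx_t)$. The pair $(a_0,a_\tau-a_0)$ then has finite relative entropy with respect to the product of $\mu$ and a nondegenerate Gaussian on $\operatorname{ran}P$. Hence $\mathsf h(a)\ge\mathsf h(a_\tau\mid a_0)>-\infty$. The finite variance gives $\mathsf h(a)<\infty$.

Fix $0<s\le\tau$, and let $w$ be the increment path of $W'$ on $[\tau-s,\tau]$. By (F1), the pair $(a_{\tau-s},w)$ has a density $p_0$ with respect to $\mathrm{Leb}\otimes\mathbb W$, and
$$\mathrm E\log p_0(a_{\tau-s},w)\le s\eta'/2-\mathsf h(a).$$
For fixed $w$, the solution map $a_{\tau-s}\mapsto a_\tau$ is a $C^1$ diffeomorphism. By Liouville's formula and (4.3), its Jacobian is at least $e^{-\Gamma s}$. The density $p_1$ of $(a,w)$ therefore satisfies $p_1(a,w)\le e^{\Gamma s}p_0(a_{\tau-s},w)$. Consequently
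$$H\big(\operatorname{Law}(a,w)\mid\mu\otimes\mathbb W\big)=\mathrm E\log p_1(a,w)+\mathsf h(a)\le s(\Gamma+\eta'/2). \tag{4.4}$$

Define $G'_j$ from $W'$ as $G_j$ was defined from $W$. List the scalar coordinates of $G_1',\dots,G_N'$ in order as $g_1,g_2,\dots$. By (4.4), the conditional law of $g_i$ given $(a,g_1,\dots,g_{i-1})$ has a density. Let $z_i$ be the image of $g_i$ under the nondecreasing map that sends this law to $\gamma$.

Each $z_i$ is standard Gaussian and independent of $(a,g_1,\dots,g_{i-1})$. Thus the $z_i$ form a standard Gaussian vector $Z$ independent of $a$. By (F2), the chain rule for relative entropy, and (4.4) with $s=k\varepsilon$,
$$\sum_{j\le k}\mathrm E|G'_j-Z_j|^2\le k\varepsilon(2\Gamma+\eta').$$
Also $\mathrm E|G_j-G_j'|^2\le\varepsilon\eta'$. Minkowski's inequality gives (4.2). $\square$

**Lemma 3 (Fisher Information).** *Every $C^2$ vector field $g$ on $\operatorname{ran}P$ with bounded first and second derivatives satisfies*
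$$|\mathrm E\operatorname{div}g(a)|^2\le\mathcal E\;\mathrm E|g(a)|^2 .$$

*Proof.* Taylor's formula gives
$$g(a)=g(a_{\tau-\varepsilon})+\sqrt\varepsilon\,\nabla g(a_{\tau-\varepsilon})P\Sigma G_1+O_{L^2}(\varepsilon).$$
Since $a_{\tau-\varepsilon}$ has the same law as $a$ and is independent of $G_1$,
$$\mathrm E\langle g(a),\Sigma^{-\top}G_1\rangle=\sqrt\varepsilon\,\mathrm E\operatorname{div}g(a)+O(\varepsilon).$$
The left side is unchanged if $G_1$ is replaced by $G_1-Z_1$. By (4.2), its modulus is at most $(\varepsilon\mathcal E'\,\mathrm E|g(a)|^2)^{1/2}$. Let $\varepsilon\to0$ and then $\mathcal E'\downarrow\mathcal E$. $\square$

To bound $\eta$ we need two deterministic lemmas.

**Lemma 4 (Cone Estimate).** *Suppose $\dot v=-Mv+g$ on $[0,\tau]$, with $|g|\le|v|+r$. Then*
$$|Qv(\tau)|^2\le|Pv(\tau)|^2+\frac{e^{-2\Lambda\tau}}{2\Lambda}\langle Mv(0),v(0)\rangle+\frac1\Lambda\int_0^\tau e^{-2\Lambda(\tau-t)}r^2\,\mathrm dt .$$

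*Proof.* Put $q=\langle(M-\lambda)v,v\rangle$. By (4.1),
$$\begin{aligned}\dot q+2\lambda q&=-2|(M-\lambda)v|^2+2\langle(M-\lambda)v,g\rangle-\dot\lambda|v|^2\\&\le-|(M-\lambda)v|^2-\dot\lambda|v|^2+|g|^2\le2r^2 .\end{aligned}$$
Integrate, using $\lambda\ge\Lambda$ and $q(0)\le\langle Mv(0),v(0)\rangle$. Since $\lambda\le2\Lambda$, we also have $q(\tau)\ge2\Lambda(|Qv(\tau)|^2-|Pv(\tau)|^2)$. $\square$

**Lemma 5 (Approximate Extension).** *Let $(U_i)$ and $(b_i)$ be arbitrary families in two Euclidean spaces, and let $\rho_i\ge\rho_*>0$. Suppose that*
$$|b_i-b_j|\le|U_i-U_j|+\rho_i+\rho_j\quad\text{for all }i,j.$$
*Then some $2$-Lipschitz map $\Phi$ satisfies $|b_i-\Phi(U_i)|\le12\rho_i$ for all $i$.*

*Proof.* Call a set of indices separated if $|U_i-U_j|\ge\rho_i+\rho_j$ for all distinct members $i,j$. Starting from $\mathcal N_{-1}=\varnothing$, choose a maximal separated set $\mathcal N_k\supseteq\mathcal N_{k-1}$ inside $\{i:\rho_i<2^{k+1}\rho_*\}$. On the union of these sets, $U_i\mapsto b_i$ is well defined and $2$-Lipschitz. Extend it to $\Phi$ by (F4).

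Suppose that $2^k\rho_*\le\rho_i<2^{k+1}\rho_*$ and $i\notin\mathcal N_k$. By maximality, some $j\in\mathcal N_k$ has $\rho_j\le2\rho_i$ and $|U_i-U_j|\le3\rho_i$. Hence $|b_i-\Phi(U_i)|\le|b_i-b_j|+2|U_i-U_j|\le12\rho_i$. $\square$

**Lemma 6.** *The graph defect satisfies $\sqrt\eta\le17\chi\sqrt\Gamma/\Lambda$.*

*Proof.* Let $\bar x=\mathrm Ex_0$ and $q_0=\langle M(x_0-\bar x),x_0-\bar x\rangle$. Itô's formula for $|x_t-\bar x|^2$ gives
$$\mathrm Eq_0=\mathrm E\langle x_0-\bar x,f(x_0)-f(\bar x)\rangle+\tfrac12\operatorname{tr}\Sigma\Sigma^\top\le S+n\chi^2 .$$

Let $W^\varepsilon$ be the piecewise linear interpolation of $W$ with step $\varepsilon\le1/(2\Lambda)$. The process $\hat x=x-\Sigma(W-W^\varepsilon)$ agrees with $x$ at times $0$ and $\tau$. It solves
$$\dot{\hat x}=f(\hat x)-M\hat x+\Sigma\dot W^\varepsilon+\zeta,\qquad|\zeta|\le(1+\|M\|)\chi|W-W^\varepsilon| .$$
In particular, $\mathrm E\int_0^\tau|\zeta|^2\,\mathrm dt\to0$ as $\varepsilon\to0$. Define
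$$\|G\|_*^2=\sum_je^{-2\Lambda(j-1)\varepsilon}|G_j|^2,\qquad\rho^2=\frac{e^{-2\Lambda\tau}q_0}\Lambda+\frac3\Lambda\int_0^\tau|\zeta|^2\,\mathrm dt+\varepsilon .$$
By (4.1), $\limsup_{\varepsilon\to0}\mathrm E\rho^2\le m/\Lambda$.

Take any two sample points, labelled $1$ and $2$, in the set of full measure where the equation holds. Let $\Delta$ denote the difference of values at these points. Lemma 4 applies to $v=\Delta\hat x$ with $r=\chi|\Delta\dot W^\varepsilon|+|\zeta_1|+|\zeta_2|$, and gives
$$|\Delta b|^2\le|\Delta a|^2+\frac{3\chi^2}\Lambda\|\Delta G\|_*^2+\rho_1^2+\rho_2^2 .$$
Lemma 5 now provides a deterministic map $\Phi$ with $|b-\Phi(a,G)|\le12\rho$ almost surely. This map is $2$-Lipschitz in its first argument. In its second argument it is $\ell$-Lipschitz for the norm $\|\cdot\|_*\le|\cdot|$, where $\ell^2=12\chi^2/\Lambda$.

Take $Z$ from Lemma 2. The weights in $\|\cdot\|_*$ decrease, so summation by parts in (4.2) gives
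$$\mathrm E\|G-Z\|_*^2\le\mathcal E'\varepsilon\sum_je^{-2\Lambda(j-1)\varepsilon}\le\mathcal E'/\Lambda .$$
The map $\bar\Phi(z)=\mathrm E\Phi(z,Z)$ is $2$-Lipschitz. Since $Z$ is independent of $a$ and $\Phi$ has at most $m$ components, (F3) gives $\mathrm E|\Phi(a,Z)-\bar\Phi(a)|^2\le m\ell^2$. Passing from $b$ to $\bar\Phi(a)$ through $\Phi(a,G)$ and $\Phi(a,Z)$, we obtain
$$\eta\le\mathrm E|b-\bar\Phi(a)|^2\le3\big(144\,\mathrm E\rho^2+\ell^2\mathcal E'/\Lambda+m\ell^2\big).$$

Let $\varepsilon\to0$ and $\mathcal E'\downarrow\mathcal E$. Using $\mathcal E\le4(\Gamma+\eta)$, $m\le\Gamma/(7\Lambda)$ and $\Lambda\ge24\chi$, we find
$$\eta\le\frac{468\chi^2m}\Lambda+\frac{144\chi^2(\Gamma+\eta)}{\Lambda^2}\le\frac{211\chi^2\Gamma}{\Lambda^2}+\frac\eta4 .$$
Since $\eta$ is finite, the claim follows. $\square$

### 4.3. The limitation theorem

**Theorem 1 (Limit of Proportional Feedback).** *Assume (A). For every symmetric $K\succeq0$, every invariant probability measure $\pi$ of (3.1) with finite variance satisfies*
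$$\operatorname{Var}\pi\ \ge\ \frac{\sigma^2(n-m)^2}{\big(\sqrt{2D}+70\sqrt{mL(\chi+\theta)}\,\big)^2}. \tag{4.5}$$
*If $n-m\ge3$, then for every desired state $x^\dagger$ and every $r>0$,*
$$\pi\{|x-x^\dagger|\le r\}\ \le\ \frac{r^2\big(\sqrt{2D}+70\sqrt{mL(\chi+d)}\,\big)^2}{\sigma^2(n-m-2)^2}. \tag{4.6}$$

*Proof.* Apply Lemma 1 with $\Lambda_0=24\chi+\sqrt{\chi D/m}$. The resulting level satisfies
$$\Gamma\le D+7\sqrt{\chi Dm}+168\chi m+28m\theta_S\le\big(\sqrt D+13\sqrt{m(\chi+\theta_S/2)}\,\big)^2$$
and
$$\chi^2\Gamma/\Lambda^2=\chi^2D/\Lambda^2+7\chi^2m/\Lambda\le2\chi m.$$
Lemma 6 therefore gives
$$\sqrt{\mathcal E}\le\sqrt{2\Gamma}+2\sqrt\eta\le\sqrt{2D}+70\sqrt{m(\chi+\theta_S/2)}. \tag{4.7}$$

Lemma 3 with $g(z)=z-\mathrm Ea$ yields $(n-m)^2\le\mathcal ES$. If $S\le n^2/m$, then $(n+S)/m\le(n/m)^4$, so $\theta_S\le2\theta$ and (4.5) follows. If $S>n^2/m$, then (4.5) is immediate.

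For (4.6), put $A_t(z)=(|z-Px^\dagger|^2+t)^{-1}$ with $t>0$, and take $g(z)=A_t(z)(z-Px^\dagger)$. Then $\operatorname{div}g\ge(n-m-2)A_t$ and $|g|^2\le A_t$. Lemma 3 gives $\mathrm EA_t(a)\le\mathcal E/(n-m-2)^2$. Apply Markov's inequality, let $t\downarrow0$, and use $\theta_S\le d$ in (4.7). $\square$

*Remark 1.* Passivity is not used in this proof. Under Definition 2.1 and for $K\succ0$, it supplies the measure $\pi$ and its finite variance. Since $d\le m$, both estimates are uniform over all gains. Inequality (4.6) thus caps any improvement of the mass estimate in [6, Theorem 6] for systems satisfying (A).

### 4.4. Sharpness

We first show that $h$ graded dampers can give $h^2$ coordinates a fixed exponential decay rate.

**Lemma 7 (Ladder).** *Let $h\ge2$, $N=h^2$ and $K_0=\operatorname{diag}(0,\dots,0,1,2,\dots,h)\in\mathbb R^{N\times N}$. There are smooth $2$-periodic matrices $A(t)=-A(t)^\top$ and $X(t)\succeq0$ such that*
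$$X'+X(A-K_0)+(A-K_0)^\top X+\tfrac12X=-I, \tag{4.8}$$
*with $\|A\|,\|A'\|\le C$ and $\|X\|,\|X''\|\le Ce^{3N}$.*

*Proof.* Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $\iota\in\{0,1\}$. Consider the planar system $\dot v=(\omega(t)J-\operatorname{diag}(0,\iota))v$ on $[0,1]$. Take a smooth angle $\varphi(t)$ equal to $0$ near $t=0$ and to a right angle near $t=1$. Set $\omega=\dot\varphi+\iota\sin\varphi\cos\varphi$, which vanishes near both ends. Then $w=e^{-\varphi J}v$ solves
$$\dot w=-\iota\begin{pmatrix}\sin^2\varphi&\sin2\varphi\\0&\cos^2\varphi\end{pmatrix}w .$$
The off-diagonal entry of its time-one map is $-\iota\int_0^1k_\varphi\sin2\varphi\,\mathrm dt$, with a weight $k_\varphi(t)\in[e^{-1},1]$.

This integral is positive if $\sin2\varphi=1$ on most of the interval, and negative if $\sin2\varphi=-1$ on most of it. By continuity, it vanishes for some convex combination of two such angles. For that choice, the time-one map of $v$ exchanges the two coordinate axes. Adding a multiple of the identity to the damping preserves this property.

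Neighbouring entries of $K_0$ differ by $0$ or $1$. Let $A(t)$ perform these exchanges on the pairs $(1,2),(3,4),\dots$ during $[0,1]$, and on the pairs $(2,3),(4,5),\dots$ during $[1,2]$. Only two fixed functions $\omega$ occur, so $\|A\|,\|A'\|\le C$.

Let $T(t,s)$ be the propagator of $A-K_0$. It is a contraction for $t\ge s$. The matrix $T(2,0)$ permutes the axes in a single $N$-cycle, and its determinant is $e^{-h(h+1)}$. Hence $T(2N,0)=\pm e^{-h(h+1)}I$. By conjugation the same holds for $T(t+2N,t)$, and so $\|T(t+r,t)\|\le e^{N-r/2}$. Put
$$X(t)=\int_0^\infty e^{r/2}\,T(t+r,t)^\top T(t+r,t)\,\mathrm dr .$$
This matrix solves (4.8), and $\|X\|\le2e^{2N}$. Equation (4.8) and its derivative give $\|X''\|\le Ch^2e^{2N}$. $\square$

The ladder tolerates a volume expansion of order $h^2$ in the plant. We use that expansion to offset the contraction of a thermostat like the one in Proposition 2.

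**Lemma 8 (Block).** *Let $h\ge2$, $N=h^2$ and $\nu\ge e^{32N}$. There is a smooth drift $f=f_1-\mathcal Rx$ on $\mathbb R^\nu$, with $\mathcal R\succ0$ diagonal, such that*
$$x\cdot f_1=0,\qquad f(0)=0,\qquad\|\nabla f\|\le C,\qquad\operatorname{div}f\ge-C,\qquad\operatorname{tr}\mathcal R\le3 .$$
*With $\Sigma=I$, damping $h+1$ suitable coordinates with the gains $1,1,2,\dots,h$ gives $\mathrm E|x|^2\le C\nu^2/h^2$.*

*Proof.* *(1) Construction.* Write $x=(s,\xi,p,c)\in\mathbb R\times\mathbb R^N\times\mathbb R^k\times\mathbb R^2$, where $k=\nu-N-3$. The variable $c$ serves as a clock. Let $J_0$ generate the planar rotation of period $2$, and define $\vartheta(c)\in\mathbb R/2\mathbb Z$ by $c=|c|e^{\vartheta J_0}e_1$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\epsilon^2=N/(4\nu)$ and
$$\alpha=\psi\Big(\frac{1+|\xi|^2}{|c|^2}\Big),\qquad\beta=\psi\Big(\frac{1+s^2+|\xi|^2}{\epsilon^2|p|^2}\Big),\qquad v=\Big(\epsilon|p|,\ \xi,\ -\frac{\epsilon s|p|+|\xi|^2}{|p|^2}\,p,\ 0\Big).$$
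The cutoffs $\alpha$ and $\beta$ vanish near $c=0$ and $p=0$, respectively. Define
$$f_1=\tfrac14\beta v+\big(0,\ \alpha A(\vartheta)\xi,\ 0,\ J_0c\big),\qquad\mathcal Rx=\big(s/\nu,\ \xi/N,\ p/\nu,\ c/\nu^{3/2}\big).$$
The feedback adds $(-s,-K_0\xi,0,0)$ to the drift.

Both terms of $f_1$ are orthogonal to $x$. The second term is divergence free, because $A$ is skew and $\alpha$ is radial in $\xi$. Its derivative is bounded, because $|\xi|\le\sqrt2|c|$ and $|\nabla\alpha|+|\nabla\vartheta|\le C/|c|$ on the support of $\alpha$.

On the support of $\beta$ we have $|v|\le C\epsilon|p|$, $\|\nabla v\|\le C$ and $|\nabla\beta|\le C/(\epsilon|p|)$. There we also have
$$\operatorname{div}v=N-(k-1)\frac{\epsilon s}{|p|}-(k-2)\frac{|\xi|^2}{|p|^2}\ge N-4\nu\epsilon^2=0 .$$
This proves the stated properties of $f$. The plant satisfies Definition 2.1, so (2.2) is available.

*(2) Rough moments.* The clock is an autonomous Ornstein–Uhlenbeck process with stationary covariance $\frac12\nu^{3/2}I$. Therefore $\mathrm P(|c|^2\le\nu^{5/4})\le\nu^{-1/4}$. Applying (2.2) to the second and fourth powers of $|(s,\xi,p)|$ gives
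$$\mathrm Es^2\le\nu/2,\qquad\mathrm E|p|^4\le\nu^4/4 .$$
Moreover,
$$\mathcal L|\xi|^4\le\beta|\xi|^4-\tfrac4N|\xi|^4+2(N+2)|\xi|^2,\qquad\beta|\xi|^4\le4\epsilon^4|p|^4 .$$
It follows that $\mathrm E|\xi|^4\le CN^3\nu^2$.

*(3) The ladder variables.* Let $q=\xi^\top X(\vartheta)\xi$ and $\varpi=\min\{1,(1+|\xi|^2)/|c|^2\}$. For $c\ne0$ we have $\mathcal L\vartheta=1$ and $|\nabla\vartheta|\le1/|c|$. Hence (4.8) gives
$$\mathcal Lq\le-|\xi|^2+Ce^{3N}\big(1+|\xi|^2(|c|^{-2}+1-\alpha)\big).$$
Note that $1-\alpha\le\varpi$, that $|c|^{-2}\le\varpi$ when $|c|\ge1$, and that $\varpi\ge\frac12$ when $|c|^2\le2$. The gradients of $|c|$ and $\vartheta$ are orthogonal. Thus the smooth function $U=(1-\psi(|c|^2))q$ satisfies
$$\mathcal LU\le-|\xi|^2+Ce^{3N}(1+|\xi|^2\varpi)$$
everywhere. Splitting at $|c|^2=\nu^{5/4}$ and using step (2), we get
$$\mathrm E|\xi|^2\varpi\le\nu^{-5/4}\,\mathrm E(|\xi|^2+|\xi|^4)+\nu^{-1/8}(\mathrm E|\xi|^4)^{1/2}\le CN^3\nu^{7/8}.$$
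Now (2.2) gives $\mathrm E|\xi|^2\le Ce^{4N}\nu^{7/8}\le C\nu$.

*(4) The variables $p$.* Where $\beta\ne1$ we have $\epsilon^2|p|^2\le1+s^2+|\xi|^2$. Hence $\mathrm E(1-\beta)|p|^2\le C\nu/\epsilon^2$.

Let $Y=\sqrt{\nu+|p|^2}$. Then $|\mathcal LY|\le CY$, and
$$\mathcal L(sY)=\big(\tfrac14\epsilon\beta|p|-(1+\nu^{-1})s\big)Y+s\,\mathcal LY .$$
By (2.2), $\epsilon\,\mathrm E\beta|p|^2\le C\,\mathrm E|s|Y\le C(\nu\,\mathrm EY^2)^{1/2}$. Adding the two estimates gives
$$\mathrm EY^2\le C\nu\epsilon^{-2}+C(\nu\epsilon^{-2}\,\mathrm EY^2)^{1/2}.$$
Therefore $\mathrm EY^2\le C\nu/\epsilon^2\le C\nu^2/N$. The remaining coordinates contribute at most $C\nu^{3/2}\le C\nu^2/N$. $\square$

**Theorem 2 (Sharpness).** *Let $n\ge2m$, $1\le d\le m$, $L,\sigma>0$ and $0<D\le nL$. There is a smooth, strictly state stochastic weakly passive system (2.1) satisfying (A), with $\Sigma=\sigma I$ and $B^\top B=I$, and a diagonal gain $K\succ0$ with at most $d$ distinct entries, such that*
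$$\int|x|^2\,\mathrm d\pi\le\frac{C\sigma^2n^2}{D+mL\theta}.$$
*If $D\ge mL$, the drift can be taken lossless apart from linear friction: $f=f_1-\mathcal Rx$, with $x\cdot f_1=0$, $\mathcal R\succ0$ and $\operatorname{tr}\mathcal R\le D$.*

*Proof.* If $D\ge m\theta$, take $f=-(D/n)x$ and $K=I$. Otherwise it suffices to reach $Cn^2/(m\theta)$. The rescaling of Section 3.2 divides the Lipschitz constant, the divergence and $\mathcal R$ by any given absolute constant, at the cost of the same factor in the second moment. We use it without further comment. Put
$$h=\min\big\{d-1,\ \lfloor\tfrac16\sqrt{\log(n/m)}\rfloor\big\}.$$

*Case 1: $h\le1$.* Here $\theta<12$. Take $m$ independent chains from Proposition 1, of nearly equal lengths, with $\kappa=1/2$ and $\delta=D/n$. The second moment is at most $2m\lceil n/m\rceil^2$.

*Case 2: $h\ge2$ and $D\ge m$.* Here $\theta\le12h$. Put $q=\lfloor m/(h+1)\rfloor$, so that $m/(3h)\le q\le m/3$. There are $m-q(h+1)\le h$ spare inputs. Give each its own coordinate, with drift $-x_i/m$ and gain $1$.

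Divide the other coordinates as evenly as possible into $q$ blocks. Their dimensions satisfy $e^{36h^2}\le n/m\le\nu\le2n/q$, so Lemma 8 applies to each. The product system has $\|\nabla f\|\le C$, $\operatorname{div}f\ge-Cm$ and $\operatorname{tr}\mathcal R\le Cm$. It uses $h$ distinct gains, and
$$\mathrm E|x|^2\le Cq\,\frac{(n/q)^2}{h^2}+h\le\frac{Cn^2}{mh}.$$

*Case 3: $h\ge2$ and $D<m$.* Let $f_*$ and $K_*$ be the drift and gain from Case 2, normalized so that $\|\nabla f_*\|\le1$ and $\operatorname{div}f_*\ge-m$. Choose $0<\delta\le D/(2n)$ with $x\cdot f_*\le-\delta|x|^2$. Put
$$\psi_R=\psi\big(R^{-1}\log(1+|x|^2)\big),\qquad f=\psi_R\,(f_*+BB^\top x)-(1-\psi_R)\delta x,\qquad K=K_*+I .$$
We have $|\nabla\psi_R|\le C/(R|x|)$ and $|f_*(x)|\le|x|$. For large $R$ it follows that $\|\nabla f\|\le3$ and $\operatorname{div}f\ge-\delta n-C/R\ge-D$. Outside a ball $f=-\delta x$, so Definition 2.1 holds.

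The closed-loop drift is
$$F_R=\psi_R\,(f_*-BK_*B^\top x)-(1-\psi_R)(\delta x+BKB^\top x).$$
It satisfies $x\cdot F_R\le-\delta|x|^2$, so the invariant measures $\pi_R$ have fourth moments bounded uniformly in $R$. It also coincides with the closed-loop drift of Case 2 on balls that exhaust $\mathbb R^n$. Hence the transition semigroups, applied to bounded continuous functions, converge locally uniformly. Every weak limit of $\pi_R$ is then the unique invariant measure of Case 2. The second moments converge as well, so a large $R$ completes the proof. $\square$

**Corollary 1.** *Take the parameters as in Theorem 2. Consider all strictly state stochastic weakly passive systems satisfying (A) with $\Sigma=\sigma I$, and all $K\succ0$ for which $BKB^\top$ has at most $d$ distinct nonzero eigenvalues. Then, up to absolute constants,*
$$\inf\operatorname{Var}\pi\ \asymp\ \frac{\sigma^2n^2}{D+mL\min\{d,\sqrt{\log(n/m)}\}} .$$

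*Proof.* Combine Theorems 1 and 2, noting that $\theta\ge\sqrt{\log2}$. $\square$

*Remark 2.* Suppose $D\le mL$ and $d=m\ge\sqrt{\log(n/m)}$. Under its graded gain, the plant of Theorem 2 has variance at most $C\sigma^2n^2/(mL\sqrt{\log(n/m)})$. By Theorem 1, every scalar gain leaves the same plant with variance at least $\sigma^2n^2/(CmL)$.

## 5. Applications

### 5.1. Application to linear systems

For linear plants, including those of [6, Theorem 10] in coordinates where the storage function is $|x|^2/2$, the factor $\theta$ disappears. The argument is of Bode–Fano type.

**Theorem 3.** *Assume (A) with $f(x)=Ax$. For every symmetric $K\succeq0$ that makes $A-M$ Hurwitz,*
$$\operatorname{Var}\pi\ge\frac{\sigma^2n^2}{C(D+mL)} .$$

*Proof.* Write $M=U\operatorname{diag}(\kappa_j)U^\top$, where $U$ has $m$ orthonormal columns. Put $T(z)=U^\top(z-A)^{-1}U$. Expansion in principal minors gives
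$$g(z):=\frac{\det(z-A+M)}{\det(z-A)}=\sum_{I\subseteq\{1,\dots,m\}}\det T_I(z)\prod_{j\in I}\kappa_j .$$
For $|z|>2$, every minor has modulus at most $1$. The real matrix $T(3)$ has symmetric part at least $\frac18$, so each of its principal minors is at least $8^{-m}$. Hence
$$w=\frac1m\log\frac{|g|}{\prod_j(1+\kappa_j)}$$
is subharmonic and nonpositive on $\{|z|>2\}$, and $w(3)\ge-\log8$.

On a connected open set, a family of nonpositive subharmonic functions that is bounded below at one point is bounded in $L^1_{\rm loc}$ [10, Theorem 4.1.9]. Thus $\int_{4\le|z|\le5}|w|\le C$.

Let $\lambda_i$ be the eigenvalues of $A-M$, and put $\gamma_i=-\operatorname{Re}\lambda_i>0$. Up to a fixed factor, $\Delta\log|g|$ is the eigenvalue counting measure of $A-M$ minus that of $A$. Take a smooth $\varphi:\mathbb C\to[0,1]$ equal to $1$ for $|z|\le4$ and to $0$ for $|z|\ge5$. The Laplacians of $\varphi$ and $\varphi\operatorname{Re}z$ are supported in the annulus and have integral zero. Testing against these two functions gives
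$$\sum_i\varphi(\lambda_i)\ge n-C_1m,\qquad\sum_i\varphi(\lambda_i)\gamma_i\le D+C_1m,$$
with $C_1$ absolute.

If $n\ge2C_1m$, Schur's inequality (as in [17]) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\pi\ge\int_0^\infty\|e^{t(A-M)}\|_{\rm HS}^2\,\mathrm dt\ge\sum_i\frac1{2\gamma_i}\ge\frac{n^2}{8(D+C_1m)} .$$
Otherwise, apply (2.2) to $|\Pi x|^2$, where $\Pi$ projects onto $\ker M$. This gives $\operatorname{Var}\pi\ge(n-m)/2\ge n^2/(8C_1m)$. $\square$

### 5.2. Application to a nonlinear lattice

Consider a ring of $n/2$ complex oscillators with a saturable nonlinearity and friction $\delta>0$:
$$\mathrm dz_j=\Big[\mathrm i\Big(z_{j-1}+z_{j+1}+\frac{z_j}{1+|z_j|^2}\Big)-\delta z_j\Big]\mathrm dt+\sigma\,\mathrm dW_j .$$
The real and imaginary parts of the $W_j$ are independent standard Wiener processes. The Hamiltonian part of the drift preserves both volume and $\sum_j|z_j|^2$. Hence, with any $m\le n/2$ collocated ports, Definition 2.1 and (A) hold with $L=3+\delta$, $D=n\delta$ and $\chi=1$.

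Without feedback, the invariant measure is Gaussian with variance $S_0=\sigma^2n/(2\delta)$. Put $\varrho=m/n$. For every placement of the ports and every gain, Theorem 1 gives
$$\frac{\operatorname{Var}\pi}{S_0}\ge(1-\varrho)^2\Big(1+50\sqrt{(1+3/\delta)\,\varrho\,\big(1+\sqrt{\log(1/\varrho)}\big)}\,\Big)^{-2}.$$
For fixed $\delta$, the right side tends to $1$ as $\varrho\to0$. Removing a fixed fraction of the variance therefore requires a number of ports proportional to $n$. The example also shows that the term $\sqrt{2D}$ in (4.5) has the optimal coefficient.

## 6. Conclusions and future research

For strictly state stochastic weakly passive systems with quadratic storage, Lipschitz drift, divergence bounded below and isotropic additive noise, we have determined the least variance attainable by proportional feedback, up to absolute constants. Each port contributes an amount of order $L\min\{d,\sqrt{\log(n/m)}\}$ at best, however strong the gain. For scalar gains on orthonormal ports, and for linear plants, the contribution is of order $L$ at best.

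Three questions remain open.

1. When $D<mL$, our extremal plants with large $\theta$ are only weakly passive. We do not know whether a drift that preserves both energy and volume can attain the factor $\theta$.
2. Lemma 2 needs nondegenerate noise, so mechanical systems forced only through their momenta are not covered.
3. Lemma 4 uses the linearity of the feedback. The corresponding limits for nonlinear and dynamic controllers are not determined here.
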